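\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cV}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\hY}{\hat Y}
\newcommand{\Dev}{\operatorname{Dev}}

\title{When Can Sharp Bounds Be Learned by Data Combination?\\
\large A Dichotomy, with Application to Fairness with Unobserved Protected Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When decisions and protected class are recorded in different datasets, disparities can in general only be bounded. The sharp bounds solve a linear program in the population tables, but an auditor has only samples. We determine when these bounds can be learned, for any collection of overlapping datasets in which some variables, such as surname and location, have a large number $k$ of levels. Once the remaining variables have enough levels, there are exactly two possibilities. If the collection avoids one pattern, which we call a crossing, the minimax error is $\sqrt{d/n}$ up to logarithms, where $d$ is the size of the \emph{second largest} table. If it contains a crossing, exponentially many observations in $k$ are necessary. The basic crossing is the collection of tables behind Bayesian Improved Surname Geocoding. For those tables, the required sample size is of order $k^3$ up to logarithms with two protected classes, and $e^{\Theta(k)}$ with three. We also construct finite-sample confidence regions for multivariate and nonconvex sets of disparities. They need no regularity conditions and attain the polynomial rates above.
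\end{abstract}

\section{Introduction}

Audits of lending and health care decisions often have to proceed without knowing who belongs to which protected class. Kallus, Mao and Zhou \cite{KMZ} formulated this as a data combination problem. One dataset records decisions and proxies, and another records protected class and the same proxies. They showed that disparities are then generally unidentifiable, and they characterized the sharp set of values that agree with both datasets.

In their model, a single auxiliary dataset relates the class to all proxies jointly. Their leading application has a different structure. Bayesian Improved Surname Geocoding (BISG) \cite{Elliott} starts from two census tables, race by surname and race by location, and merges them by assuming that surname and location are independent given race. An audit that avoids this assumption must combine three overlapping datasets. Other applications combine more \cite{RM}.

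For any such collection, the sharp bounds are still the values of a linear program. This settles identification, but the inputs of the program are population distributions, and its value may react strongly to changes that no realistic sample could detect. We therefore ask:
\begin{center}
\textbf{\emph{for which collections of datasets can the sharp bounds be learned from samples?}}
\end{center}
We answer with a condition that can be read off from the lists of variables in the datasets.

\textbf{Practical implications.} Sharp identification does not imply that an audit is feasible. We exhibit two populations with identical census tables whose loan files are exponentially close in distribution. In the first, the tables prove that one class is always approved and another never. In the second, they prove exact demographic parity. No valid procedure can report the first conclusion without an exponentially large sample. This cannot happen when a joint census table is available, or when the two proxies are used in separate tables. In all cases, our confidence region remains valid and widens as needed.

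\subsection{Contributions}
\begin{description}
\item[A Dichotomy.] Theorem~\ref{thm:main} classifies collections of datasets into those with polynomial and those with exponential sample complexity. It gives the minimax rate for the former up to logarithms.
\item[Unlearnability.] We construct the two populations just described and embed them in every collection with a crossing (Section~\ref{sec:hard}).
\item[Stability.] Without a crossing, the sharp sets are Lipschitz in the tables, with a constant independent of $k$ (Section~\ref{sec:stable}). This includes many collections with cycles.
\item[Estimation and Inference.] Theorem~\ref{thm:ci} gives finite-sample confidence regions for entire multivariate sets, with a guarantee on their size at every population. For discrete data without extra restrictions, this resolves the inference problem left open in \cite[Section 7.2]{KMZ}.
\item[Two Classes versus Three.] For the BISG tables, the sample complexity changes from cubic to exponential when a third class is present (Theorem~\ref{thm:bisg}).
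\end{description}

\section{Problem Setup}

We consider a finite set $V$ of variables of two types:
\begin{description}
\item[Fine variables] have $k$ levels, where $k$ is large. Examples are surname $S$ and census tract $G$.
\item[Coarse variables] each have a fixed number of levels. Examples are the protected class $A$, the binary decision $\hY$, and the binary true outcome $Y$.
\end{description}
For $F\subseteq V$, let $\cX_F$ be the set of joint values of the variables in $F$, and let $\cX=\cX_V$. The marginal of a measure $P$ on $\cX_F$ is its \emph{table} $P_F$. A \emph{design} $\cH$ is a collection of subsets of $V$, called \emph{datasets}, that cover $V$ and of which none contains another. We study designs with $J\ge2$ datasets.

\begin{assumption}
There is an unknown distribution $P$ on $\cX$. For each $F\in\cH$ we observe i.i.d.\ draws $X_{F,1},\dots,X_{F,n_F}$ from $P_F$, independently across datasets.
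\end{assumption}
We take $n_F=n\ge2$ for all $F$, except in Theorem~\ref{thm:ci}. For $f:\cX\to[0,1]^m$, the \emph{partial identification set} is the convex polytope
\[
\Psi_f(P)=\{\E_Qf:\ Q\text{ is a distribution with }Q_F=P_F\text{ for all }F\in\cH\}.
\]
Let $d_H$ be the Hausdorff distance for the maximum norm. The minimax error of the design is
\[
R(n,k)=\sup_{f:\cX\to[0,1]}\ \inf_{\hat\Psi}\ \sup_P\ \E\,d_H\bigl(\hat\Psi,\Psi_f(P)\bigr).
\]

We write $\|\cdot\|$ for the $\ell_1$ norm, $\|P-Q\|_\cH=\sum_{F\in\cH}\|P_F-Q_F\|$, and $H^2(p,q)=1-\sum_y\sqrt{p(y)q(y)}$. Constants $c,C>0$ may depend on the design and the coarse alphabets, but not on $k,n,P$ or $f$. The \emph{sensitivity} $\Lambda=\Lambda(k)$ is the least number such that
\begin{equation}\label{eq:sens}
d_H\bigl(\Psi_f(P),\Psi_f(Q)\bigr)\le\Lambda\|P-Q\|_\cH
\end{equation}
for all distributions $P,Q$ and all $f:\cX\to[0,1]$. Inequality \eqref{eq:sens} then holds for every $m$. To see this, compare support functions and note that $\rho^\top f$ ranges over an interval of length at most one when $\|\rho\|\le1$.

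\subsection{Disparity measures}\label{sec:disp}
Let $f$ list the indicators of the values of $(A,\hY,Y)$, so that $\psi=\E_Pf$ collects the confusion tables of all classes. Demographic disparity compares $P(\hY=1\mid A=\alpha)$ across classes $\alpha$. True positive and true negative rate disparities compare $P(\hY=y\mid A=\alpha,Y=y)$. Let $\delta(\psi)$ be any vector of such differences. Its partial identification set is $\delta(\Psi_f(P))$, where images under $\delta$ are taken over points with positive denominators. This set need not be convex.

\section{Related Literature}

\paragraph{Fairness and Partial Identification.}
For two datasets, \cite{KMZ} gives asymptotic confidence intervals for a binary class under a margin condition, and consistent estimates of convex hulls for several classes. Later work treats general moment models through optimal transport \cite{Fan,Li}, obtains valid bounds from estimated dual variables \cite{JLS}, and handles ties by smoothing \cite{WCAS}. The simplest sharp bound is a total variation distance, whose minimax rate is known \cite{JHW}. Our polynomial lower bounds use the moment matching method of \cite{LNS,CL}.

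\paragraph{Overlapping Marginals.}
Vorob'ev \cite{Vorobev} showed that consistent tables always extend to a joint distribution exactly when the design is acyclic. The same condition governs the computational complexity of the integer extension problem \cite{AK}. Berrett and Samworth \cite{BS} obtain minimax rates for testing whether an extension exists, including for three pairwise tables with one binary variable. De Loera and Onn \cite{DO} showed that three-way tables with three layers and fixed pairwise marginals can encode any rational polytope. This is the closest precedent for Proposition~\ref{prop:two}, which we prove directly.

On the positive side, Lemma~\ref{lem:sum} adapts the idea behind the finiteness theorem of Santos and Sturmfels \cite{SS}. Hillar and Sullivant \cite{HS} prove a related theorem for Markov bases when no two fine variables share a dataset. The nesting condition in Section~\ref{sec:stable} is the hierarchical condition for database queries \cite{DS}. We know of no earlier classification of designs by the sample complexity of their sharp bounds.

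\paragraph{Likelihood Regions.}
Our confidence region is an empirical likelihood region; see \cite{Owen}, and \cite{Canay} for partial identification. We calibrate it by the universal portfolio argument \cite{Cover,BK}, which was used for a similar purpose in \cite{AJK}. We bound its size by the Le Cam--Birg\'e argument for testing convex sets \cite{LeCam,Birge}.

\section{Learnability of Partial Identification Sets}

A \emph{path} from a dataset $F$ to a dataset $F'$ is a sequence of variables that starts in $F$ and ends in $F'$, in which consecutive variables share a dataset. A single variable in $F\cap F'$ is a path.

\begin{definition}[Crossing]
A \emph{crossing} consists of two distinct fine variables $S,G$ and datasets $F\ni S$ and $F'\ni G$ such that
\begin{enumerate}
\item[(a)] some dataset contains both $S$ and $G$; and
\item[(b)] for every dataset $D\supseteq\{S,G\}$, some path from $F$ to $F'$ avoids $D$.
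\end{enumerate}
Its \emph{multiplicity} is the number of datasets containing both $S$ and $G$.
\end{definition}

Count the fine variables in each dataset, sort the $J$ counts in decreasing order, and let $w$ be the second. Thus the second largest table has order $k^w$ cells.

\begin{theorem}[Dichotomy]\label{thm:main}
The following hold for all $n\ge2$ and all sufficiently large $k$.
\begin{enumerate}
\item[(i)] If $\cH$ has no crossing, then
\[
\frac{c}{\log k}\min\Bigl\{1,\sqrt{k^w/n}\Bigr\}\le R(n,k)\le C\sqrt{\frac{k^w\log n}{n}}.
\]
The upper bound holds for all coarse alphabets. The lower bound holds if every coarse variable has at least four levels.
\item[(ii)] If $\cH$ has a crossing of multiplicity $q$ and every coarse variable has at least $3^q$ levels, then
\[
R(n,k)\ge\tfrac14\qquad\text{whenever}\qquad n\le 2^{k/5}/(2J).
\]
\item[(iii)] For every design, $R(n,k)\le e^{Ck^w}\sqrt{(\log n)/n}$.
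\end{enumerate}
\end{theorem}

The proof is completed in Section~\ref{sec:rates}. Three audit designs illustrate the theorem.
\begin{description}
\item[Joint census table.] The design $\{\hY,Y,S,G\},\{A,S,G\}$ of \cite{KMZ} has no crossing, and $w=2$.
\item[Separate census tables.] The design $\{\hY,Y,S,G\},\{A,S\},\{A,G\}$ has a crossing of multiplicity one. The path is the single variable $A$.
\item[Separate tables throughout.] The design $\{\hY,Y,S\},\{\hY,Y,G\},\{A,S\},\{A,G\}$ is cyclic but has no crossing, and $w=1$.
\end{description}

When all variables are fine, the dichotomy is a statistical counterpart of Vorob'ev's theorem. A design is \emph{acyclic} if its datasets can be arranged in a tree so that those containing any given variable form a subtree.

\begin{corollary}\label{cor:acyclic}
If all variables are fine, a sample size polynomial in $k$ achieves $R(n,k)<1/4$ if and only if the design is acyclic.
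\end{corollary}
See Appendix~\ref{app:acyclic} for the proof.

\section{Unlearnability in the Presence of a Crossing}\label{sec:hard}

\subsection{Separate Census Tables with Three Classes}

\begin{proposition}\label{prop:two}
Consider the design $\{\hY,S,G\},\{A,S\},\{A,G\}$ with $A\in\mathbb Z_3$. If $k\ge5L+6$ for an integer $L\ge0$, there are distributions $P^0,P^1$ with the following properties.
\begin{enumerate}
\item[(i)] Their $(A,S)$ tables coincide, as do their $(A,G)$ tables. Their $(\hY,S,G)$ tables are within $2^{-L}/7$ in total variation.
\item[(ii)] The approval rates of the three classes are $(1,\frac12,0)$ under $P^0$ and $(\frac12,\frac12,\frac12)$ under $P^1$.
\item[(iii)] The two laws of $(A,S,G)$ have disjoint supports, and each is the only law with its pairwise marginals. Each $P^\theta$ is the only distribution with its three tables.
\end{enumerate}
\end{proposition}

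\begin{proof}
Take surnames $x_i,x_i',y_i,y_i'$ for $0\le i\le L$. We describe a tract by the surnames it contains, and we give each tract a color in $\mathbb Z_3$:
\begin{align*}
\text{color }1:&\quad\{x_i,y_i\},\ \{x_i',y_i'\}\quad(0\le i\le L),\\
\text{color }2:&\quad\{x_i,y_i'\},\ \{x_i',y_i\}\quad(0\le i\le L),\\
\text{color }0:&\quad\{x_i,x_i',y_{i+1}\}\quad(0\le i<L),\qquad g_*=\{y_0\},\qquad g^*=\{x_L,x_L',y_0',\dots,y_L'\}.
\end{align*}
There are $5L+6$ tracts, and each surname lies in exactly one tract of each color. Give a surname with index $i$ exactly $2^i$ residents in each of its three tracts. Call these residents \emph{ordinary}, and of type $x$ or $y$ according to their surname. Add one extra resident of type $x$ to $g_*$ and one of type $y$ to $g^*$. Every tract now has equally many residents of the two types. The total is $24\cdot2^L-10\ge14\cdot2^L$.

In a tract of color $j$, assign classes as follows:
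\[
P^0:\quad x\mapsto j+1,\quad y\mapsto j;\qquad\qquad P^1:\quad x\mapsto j,\quad y\mapsto j+1.
\]
In either population, one extra resident has class $0$ and the other has class $1$. Give the one of class $\alpha$ a new surname $z_\alpha$. Let $P^\theta$ be the law of a uniformly chosen resident.

For an ordinary resident, the pair (class under $P^0$, class under $P^1$) is a function of $(S,G)$. It takes each of the six values with distinct entries equally often. In both populations, approve the resident exactly when this pair is $(0,1)$, $(0,2)$ or $(1,0)$. This gives the rates in (ii) among ordinary residents. Approve each extra resident with probability equal to the rate of his or her class. Then (ii) holds.

In both populations, an ordinary surname with index $i$ has $2^i$ residents of each class, and $z_\alpha$ has one resident of class $\alpha$. A tract of color $j$ is split equally between classes $j$ and $j+1$. Hence the census tables coincide. Only the two extra residents contribute differently to the $(\hY,S,G)$ table, which gives (i).

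The supports in (iii) are disjoint by construction. Let $Q$ be a law of $(A,S,G)$ with the same pairwise marginals as $P^\theta$. The surname table confines $z_\alpha$ to class $\alpha$, so $Q$ and $P^\theta$ agree on these two surnames. The tract table confines a tract of color $j$ to classes $j$ and $j+1$. For an ordinary surname $v$, let $\Delta_{v,j}$ be the value of $Q-P^\theta$ at class $j$, surname $v$, and the tract of color $j$ containing $v$. By the $(S,G)$ table, the value at class $j+1$ in that cell is $-\Delta_{v,j}$.

The surname table now gives $\Delta_{v,j}=\Delta_{v,j-1}$, so we may write $\Delta_v$. The tract table gives $\sum_{v\in g}\Delta_v=0$ for every tract $g$. Colors $1$ and $2$ force
\[
\Delta_{x_i}=\Delta_{x_i'}=-\Delta_{y_i}=-\Delta_{y_i'}=:\xi_i.
\]
Color $0$ forces $\xi_0=0$ and $\xi_{i+1}=2\xi_i$. Thus all differences vanish. Finally, in every occupied $(S,G)$ cell either $\hY$ or $A$ is constant, so the law of $(\hY,A,S,G)$ is determined as well.
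\end{proof}

By (i), a confidence region with level $1-\beta$ contains exact parity with probability at least $1-\beta-n2^{-L}/7$ under $P^0$. Yet the tables of $P^0$ identify a disparity of one.

Rare surnames are not essential. Average both laws of $(A,S,G)$ with the uniform law on the support of the first. Every surname and tract in use then has probability at least $c/k$. The uniqueness argument is unchanged, and the two identified laws are at total variation distance $1/2$.

\subsection{General Crossings}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
We hide the class by additive secret sharing, as in \cite{ISN}. For each of the $q$ datasets $D\supseteq\{S,G\}$, fix a path $\pi_D$ from $F$ to $F'$ that avoids $D$. In particular, it avoids $S$ and $G$.

Let $L=\lfloor(k-6)/5\rfloor$ and draw $(A,S,G)$ from $P^\theta$ of Proposition~\ref{prop:two}. Here $A$ is an auxiliary random variable. Draw shares $U_D\in\mathbb Z_3$ uniformly subject to $\sum_DU_D=A$. Let each variable $v\notin\{S,G\}$ record the tuple $(U_D:v\in\pi_D)$, which needs at most $3^q$ levels. Call the resulting distribution $\tilde P^\theta$.

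A dataset $D\supseteq\{S,G\}$ does not see $U_D$. The shares it sees are therefore uniform and independent of $(S,G)$, and its two tables are within $2^{-L}/7$ in total variation. The table of any other dataset is a fixed randomization of the law of $(A,S)$ or $(A,G)$, so it does not depend on $\theta$. Since $2^L\ge2^{k/5}/4$, the two laws of the whole sample are within $nJ2^{-L}/7\le1/2$.

Now let $Q$ have the tables of $\tilde P^\theta$. Consecutive variables of $\pi_D$ share a dataset, so all copies of $U_D$ agree $Q$-almost surely. Thus $A=\sum_DU_D$ can be read from $F$ and also from $F'$. The laws of $(A,S)$, $(A,G)$ and $(S,G)$ under $Q$ are therefore those of $P^\theta$. By Proposition~\ref{prop:two}(iii), so is the law of $(A,S,G)$.

Let $f$ indicate that $(A,S,G)$, with $A$ read from $F$, lies in its support under $P^0$. Then $\Psi_f(\tilde P^0)=\{1\}$ and $\Psi_f(\tilde P^1)=\{0\}$. The distances of any estimate from these two sets sum to at least one. Hence the two risks sum to at least $1/2$.
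\end{proof}

\section{Stability in the Absence of a Crossing}\label{sec:stable}

Call a list $\cF$ of sets of variables \emph{stable} if there is a constant $\kappa$, independent of $k$, with the following property. For all nonnegative measures $P,Q$, there is a nonnegative measure $Q'$ such that
\[
Q'_F=Q_F\quad(F\in\cF),\qquad\|P-Q'\|\le\kappa\|P-Q\|_\cF.
\]
If a design is stable then $\Lambda\le\kappa$: apply the definition to every distribution with the tables of $P$, and then exchange $P$ and $Q$.

\begin{proposition}\label{prop:stable}
Every design without a crossing is stable.
\end{proposition}

The proof cuts the design along its datasets until the remaining pieces have a simple form. The first lemma puts pieces back together.

\begin{lemma}[Gluing]\label{lem:glue}
Let $P$ be a nonnegative measure on $\cX_{V_1\cup V_2}$. Let $R_1,R_2$ be nonnegative measures on $\cX_{V_1},\cX_{V_2}$ with the same marginal on $V_1\cap V_2$. There is a nonnegative $R$ with marginals $R_1,R_2$ and $\|P-R\|\le3\eta$, where $\eta=\sum_{i=1,2}\|P_{V_i}-R_i\|$.
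\end{lemma}
\begin{proof}
On the support of $P$, define
\[
P'(x)=P(x)\min\Bigl\{1,\frac{R_1(x_{V_1})}{P_{V_1}(x_{V_1})},\frac{R_2(x_{V_2})}{P_{V_2}(x_{V_2})}\Bigr\}.
\]
Then $\|P-P'\|\le\eta$. The measures $R_i-P'_{V_i}$ are nonnegative, have mass at most $2\eta$, and agree on $V_1\cap V_2$. Couple them conditionally independently given $V_1\cap V_2$, and add the result to $P'$.
\end{proof}

Call $\cF$ \emph{nested} if, for any two fine variables, the sublists of sets containing them are disjoint or one includes the other. The coarse variables may overlap in any way.

\begin{lemma}\label{lem:nested}
Every nested design is stable.
\end{lemma}
The proof, in Appendix~\ref{app:nested}, eliminates the fine variables one at a time. Each elimination forms a Minkowski sum of $k$ polytopes, and we show that neither its facet directions nor its conditioning depend on $k$.

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
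For $U\subseteq V$, let $\cH[U]$ be the design formed by the maximal sets among $F\cap U$, $F\in\cH$. A crossing of $\cH[U]$ gives one of $\cH$. Indeed, if $D\in\cH$ contains $S$ and $G$, then $D\cap U$ lies in a dataset of $\cH[U]$, and a path in $U$ avoiding that dataset avoids $D$. So no $\cH[U]$ has a crossing.

We use induction on $|V|$, allowing designs with one dataset. By Lemma~\ref{lem:nested}, we may assume that $\cH$ is not nested. Then two fine variables $S,G$ share a dataset, some $F$ contains $S$ but not $G$, and some $F'$ contains $G$ but not $S$. As there is no crossing, some dataset $D\supseteq\{S,G\}$ meets every path from $F$ to $F'$.

Let $U$ be the set of variables reachable from $F\setminus D$ by paths avoiding $D$. Put $V_1=U\cup D$ and $V_2=V\setminus U$. Then $V_1\cap V_2=D$, and every dataset lies in $V_1$ or $V_2$. Both sets are proper subsets of $V$, because $F\setminus D$ and $F'\setminus D$ are nonempty.

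By induction, each $\cH[V_i]$ is stable. Applied to $P_{V_i}$ and $Q_{V_i}$, this gives measures $R_i$ within $C\|P-Q\|_\cH$ of $P_{V_i}$ that agree with $Q$ on every dataset inside $V_i$. Both have marginal $Q_D$ on $D$, so Lemma~\ref{lem:glue} completes the proof.
\end{proof}

\section{Estimation and Inference}

\subsection{Confidence Regions for General Partial Identification Sets}

In this subsection the design and sample sizes $n_F\ge1$ are arbitrary. Let $F_0$ be a dataset with the most fine variables, and let $\hat P_F$ denote the empirical tables. For $f:\cX\to[0,1]^m$ and $\beta\in(0,1)$, put
\[
d=\sum_{F\ne F_0}|\cX_F|,\qquad N=\sum_Fn_F,\qquad t=(d+2m)\log(N+1)+\log(e/\beta).
\]
Note that $d\le Ck^w$. With $\Dev(Q)=\sum_Fn_F\operatorname{KL}(\hat P_F\,\|\,Q_F)$, our region is
\[
\hat\Psi=\bigl\{\psi\in[0,1]^m:\ \|\psi-\E_Qf\|_\infty\le1/N\text{ for some distribution $Q$ with }\Dev(Q)\le t\bigr\}.
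\]
Its support function is the value of a convex program. We compare it with the deterministic set
\[
\Psi_f^t(P)=\Bigl\{\E_Qf:\ \sum_Fn_FH^2(P_F,Q_F)\le t\Bigr\}.
\]

\begin{theorem}\label{thm:ci}
For every $P$:
\begin{enumerate}
\item[(i)] With probability at least $1-\beta$, $\Psi_f(P)\subseteq\hat\Psi$.
\item[(ii)] With probability at least $1-\beta$, every point of $\hat\Psi$ is within $2/N$ of $\Psi_f^t(P)$ in the maximum norm.
\item[(iii)] Consider any region that uses at most $\gamma n_F/t$ observations from each dataset and covers $\E_Qf$ with probability at least $1-\beta$ under every $Q$. Under $P$, it contains any given point of $\Psi_f^t(P)$ with probability at least $1-\beta-\sqrt{2\gamma}$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:ci} for the proof. No margin condition, interior point, or unique optimizer is required. By (ii) and (iii), $\hat\Psi$ matches any valid procedure, even one tailored to $P$, up to a factor of order $t$ in sample size and an error of $2/N$. The largest table does not enter this factor.

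\begin{corollary}\label{cor:ci}
Let $n_F=n$ and $\epsilon=\Lambda\sqrt{8Jt/n}+2/N$. With probability at least $1-2\beta$, we have $\Psi_f(P)\subseteq\hat\Psi$ and $d_H(\hat\Psi,\Psi_f(P))\le\epsilon$. On this event, the region $\delta(\hat\Psi)$ for the disparities of Section~\ref{sec:disp} contains $\delta(\Psi_f(P))$. If all denominators are at least $\nu$ on $\Psi_f(P)$, these two sets are within Hausdorff distance $12\epsilon/\nu$.
\end{corollary}
\begin{proof}
Since $\|p-q\|^2\le8H^2(p,q)$, every $Q$ in the definition of $\Psi^t_f(P)$ satisfies $\|P-Q\|_\cH\le\sqrt{8Jt/n}$. Now use \eqref{eq:sens} and Theorem~\ref{thm:ci}. Each rate is a ratio $x/s\in[0,1]$, where $x$ sums at most two coordinates and $s$ at most four. The last claim follows from $|x'/s'-x/s|\le(|x'-x|+|s'-s|)/s$.
\end{proof}

\subsection{Minimax Rates}\label{sec:rates}

We need two more lemmas, proved in Appendices~\ref{app:dual} and~\ref{app:prior}.

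\begin{lemma}\label{lem:dual}
Every design has $\Lambda\le1+Jd(2J)^{d/2}$. The design $\{\hY,S,G\},\{A,S\},\{A,G\}$ with binary $A$ has $\Lambda\le1+12k$.
\end{lemma}

\begin{lemma}\label{lem:prior}
Let $0<a\le\min\{1,\sqrt{\ell/n}\}$. Suppose we observe $n$ i.i.d.\ copies of $(Z,B)$, where $Z$ is uniform on $\{1,\dots,\ell\}$, $B$ is binary, and $\Pr(B=1\mid Z=j)=(1+a\theta_j)/2$. Every estimator of $\bar\theta=\ell^{-1}\sum_j|\theta_j|$, randomized or not, has mean absolute error at least $c/\log(2\ell)$ for some $\theta\in[-1,1]^\ell$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (iii)]
Take $m=1$ and $\beta=1/n$ in Corollary~\ref{cor:ci}, and report $[0,1]$ if $\hat\Psi$ is empty. This gives
\begin{equation}\label{eq:upper}
R(n,k)\le C(1+\Lambda)\sqrt{k^w(\log n)/n}.
\end{equation}
Proposition~\ref{prop:stable} and Lemma~\ref{lem:dual} yield the two upper bounds.

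For the lower bound, take distinct datasets $F,F'$ with at least $w$ fine variables each. Select $w$ fine variables in each, and number both selections by $1,\dots,w$ so that a variable selected twice has the same number. Let $Z$ be uniform on $\{1,\dots,\lfloor k/4\rfloor\}^w$, a set of size $\ell$. Let $B$ be as in Lemma~\ref{lem:prior} with $a=\min\{1,\sqrt{\ell/n}\}$, and let $B'$ be a fair bit given $Z$. Couple $B$ and $B'$ so that they agree with the largest possible probability given $Z$.

Each selected variable with number $i$ records $Z_i$. Each variable of $F$ also records a bit, and these bits are uniform subject to having parity $B$. Independently, $B'$ is shared in the same way among the variables of $F'$. Variables outside $F\cup F'$ are constant.

Since no dataset contains another, only $F$ sees all shares of $B$, and only $F'$ sees all shares of $B'$. Thus the table of $F$ is a fixed randomization of the law of $(Z,B)$, and no other table depends on $\theta$.

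Let $f$ indicate that the pair $(Z,B)$ read from $F$ equals the pair $(Z,B')$ read from $F'$. Under any distribution with these tables, $\E f$ is at most one minus the total variation distance between the laws of the pairs. Our distribution attains this bound, so $\max\Psi_f=1-a\bar\theta/2$. Lemma~\ref{lem:prior} gives $R(n,k)\ge ca/\log(2\ell)$.
\end{proof}

\section{Case Study: Surname and Geolocation}

Some condition on the coarse alphabets is necessary in Theorem~\ref{thm:main}(ii). For the BISG tables we can locate the threshold exactly.

\begin{theorem}\label{thm:bisg}
Consider the design $\{\hY,S,G\},\{A,S\},\{A,G\}$ with $r$ protected classes, and let $k$ be sufficiently large.
\begin{enumerate}
\item[(i)] If $r=2$, then
\[
\frac c{\log k}\min\Bigl\{1,\sqrt{k^3/n}\Bigr\}\le R(n,k)\le C\sqrt{\frac{k^3\log n}n}.
\]
\item[(ii)] If $r\ge3$, the least $n$ with $R(n,k)<1/4$ is $e^{\Theta(k)}$.
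\end{enumerate}
Both lower bounds also hold for demographic disparity, even if the census tables are known exactly.
\end{theorem}

\begin{proof}
Here $w=1$, so the upper bounds follow from \eqref{eq:upper} and Lemma~\ref{lem:dual}. The lower bound in (ii) follows from Proposition~\ref{prop:two}, as in Section~\ref{sec:hard}.

For (i), let $\ell=\lfloor k/3\rfloor$ and $a=\min\{1/\ell,\sqrt{\ell/n}\}$. We specify tables of total mass $1+2\ell a$, with tracts $g_0,\dots,g_\ell$ and two kinds of surnames.
\begin{itemize}
\item For $1\le j\le\ell$ and $\sigma=\pm1$, surname $(j,\sigma)$ has mass $1/(2\ell)$, all with $\hY=0$. A fraction $(1+\sigma a\theta_j)/2$ of it lies in $g_0$, and the rest lies in $g_\ell$.
\item For $1\le i\le\ell$, surname $s_i$ has mass $a$ in $g_{i-1}$ with $\hY=1$, and mass $a$ in $g_i$ with $\hY=0$.
\end{itemize}
The census tables split every surname equally between classes $0$ and $1$. They give class $1$ mass $a$ in each of $g_0,\dots,g_{\ell-1}$ and mass $1/2$ in $g_\ell$. These tables do not depend on $\theta$, and the loan file can be simulated from the data in Lemma~\ref{lem:prior}.

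In any joint measure with these tables, the class $1$ mass in cell $(s_i,g_{i-1})$ has the same value $\xi$ for all $i$. This follows from the constraints at $s_1,\dots,s_\ell$ and $g_1,\dots,g_{\ell-1}$. The constraint at $g_0$ gives $\xi=a-\phi$, where $\phi$ is the class $1$ mass that the surnames $(j,\sigma)$ contribute to $g_0$. By the Fr\'echet bound within each surname,
\[
\phi\ge\frac1{2\ell}\sum_{j,\sigma}\max\{0,\sigma a\theta_j/2\}=a\bar\theta/4.
\]
Equality is attainable. It gives $\xi\in[0,a]$ and satisfies the constraint at $g_\ell$, since $(1/2-\phi)+(a-\xi)=1/2$. So the tables come from a joint measure. After normalization, the sharp upper bound on $P(A=1,\hY=1)$ is
\[
\ell a(1-\bar\theta/4)/(1+2\ell a).
\]
Lemma~\ref{lem:prior} gives error at least $c\ell a/\log k$, as claimed. Each class has probability $1/2$, so the demographic disparity is $4P(A=1,\hY=1)-2P(\hY=1)$. The last term does not depend on $\theta$.
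\end{proof}

\section{Conclusion}

Whether sharp bounds can be learned depends on how the variables are divided among the datasets. Without a crossing, the second largest table determines the cost. A crossing can make the cost exponential, and the tables used by BISG are the basic example. The same confidence region is valid in both cases.

Our results concern discrete variables without the smoothness restrictions of \cite{KMZ}, and we have not optimized the logarithmic factors or the dependence on the coarse alphabets. Two finer questions remain open: the exact exponent between $e^{ck}$ and $e^{Ck^w}$ when $w>1$, and the classification of general crossings when the coarse alphabets are smaller than Theorem~\ref{thm:main}(ii) requires.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:nested}}\label{app:nested}

We use Hoffman's bound \cite{Hoffman}: for every matrix $M$ there is a constant $h_M$ such that, whenever $\{x:Mx\le b\}$ is nonempty, every $x_0$ lies within $h_M\|(Mx_0-b)_+\|$ of it. Call a nonempty bounded set of this form an \emph{$M$-polytope}.

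\begin{lemma}\label{lem:sum}
For every matrix $M$ there are a matrix $M'$ and a constant $C_M$ such that the following hold for any number of $M$-polytopes $K_1,\dots,K_k$, with $K=K_1+\dots+K_k$.
\begin{enumerate}
\item[(i)] $K$ is an $M'$-polytope.
\item[(ii)] Given $\tau_s\in K_s$ and $\sigma\in K$, there are $\sigma_s\in K_s$ with $\sum_s\sigma_s=\sigma$ and
$\sum_s\|\sigma_s-\tau_s\|\le C_M\|\sigma-\sum_s\tau_s\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each choice of a weak sign for every coordinate of $Mv$ defines a polyhedral cone of vectors $v$. Let $\cV$ be a finite set of nonzero vectors that contains generators of all these cones. If $\tau,\tau'\in K_s$, we can write $\tau'-\tau=\sum_{v\in\cV}\lambda_vv$ with $\lambda\ge0$, using only generators of one cone. Then
\begin{equation}\label{eq:conformal}
\tau+\sum_v\mu_vv\in K_s\qquad\text{whenever }0\le\mu\le\lambda,
\end{equation}
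because each coordinate of its image under $M$ lies between those of $M\tau$ and $M\tau'$.

(i) The hyperplanes $\{u:u^\top v=0\}$, $v\in\cV$, divide the space into finitely many open cones. Take $u_0$ in one of them, and let $\tau$ maximize $u_0^\top\tau$ over $K_s$. By \eqref{eq:conformal}, each $v$ used in a decomposition of $\tau'-\tau$ has $u_0^\top v<0$. Hence $u^\top v\le0$ for every $u$ in the closure of this cone, and $\tau$ is also a maximizer for $u$.

The support function of each $K_s$, and therefore of $K$, is thus linear on each closed cone. We may take the rows of $M'$ to be generators of these closed cones.

(ii) Write $\sigma=\sum_s\tau_s'$ with $\tau_s'\in K_s$, and decompose $\tau_s'-\tau_s=\sum_v\lambda_{sv}v$ as above. Put $\bar\lambda_v=\sum_s\lambda_{sv}$. The system
\[
0\le\mu\le\bar\lambda,\qquad\sum_v\mu_vv=\sigma-\sum_s\tau_s
\]
is solved by $\bar\lambda$, and its matrix depends only on $\cV$. Hoffman's bound at the origin gives a solution with $\|\mu\|\le C\|\sigma-\sum_s\tau_s\|$. Set $\sigma_s=\tau_s+\sum_v\lambda_{sv}(\mu_v/\bar\lambda_v)v$, with $0/0=0$. These points lie in $K_s$ by \eqref{eq:conformal} and sum to $\sigma$. Their total displacement is at most $\|\mu\|\max_v\|v\|$.
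\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nested}]
Let $V_c$ be the set of coarse variables. We consider any nonempty nested list $\cF$, in which sets may repeat, contain one another, or be empty. Measures are defined on $V_c$ together with the fine variables that occur in $\cF$. Let
\[
T(Q)=\{Q'_{V_c}:\ Q'\ge0,\ Q'_F=Q_F\text{ for all }F\in\cF\}.
\]
We prove three claims by induction on the number of sets plus the number of fine variables:
\begin{enumerate}
\item[(a)] $\cF$ is stable.
\item[(b)] The list $\cF^+$ obtained by appending $V_c$ is stable.
\item[(c)] Every $T(Q)$ is an $M$-polytope, for a matrix $M$ independent of $k$ and $Q$.
\end{enumerate}

\textbf{Case I: there is no fine variable.} The dimension is fixed. Claim (a) is Hoffman's bound, and (b) and (c) are immediate.

\textbf{Case II: a fine variable $S$ belongs to every set.} Delete $S$ from every set to obtain a nested list $\cF'$, with associated polytopes $T'$. Let $P^s,Q^s$ be the unnormalized slices at $S=s$. Then
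\[
\|P-Q\|_\cF=\sum_s\|P^s-Q^s\|_{\cF'},\qquad T(Q)=\sum_sT'(Q^s).
\]
Claim (a) follows slice by slice, and (c) follows from Lemma~\ref{lem:sum}(i).

For (b), let $\eta=\|P-Q\|_{\cF^+}$. By (a), some $R\ge0$ has the $\cF$-tables of $Q$ and satisfies $\|P-R\|\le C\eta$. The points $\tau_s=R^s_{V_c}$ lie in $T'(Q^s)$, and their sum is within $C\eta$ of $Q_{V_c}\in T(Q)$. Lemma~\ref{lem:sum}(ii) gives $\sigma_s\in T'(Q^s)$ with sum $Q_{V_c}$ and $\sum_s\|\sigma_s-\tau_s\|\le C\eta$.

By the definition of $T'$, some nonnegative measure has the $\cF'$-tables of $R^s$ and coarse table $\sigma_s$. By (b) for $\cF'$, such a measure can be found within $C\|\sigma_s-\tau_s\|$ of $R^s$. These measures are the slices of the required $Q'$.

\textbf{Case III: neither case applies.} Choose a fine variable contained in the largest number of sets. Let $\cF_1$ list those sets and $\cF_2$ the others. Both lists are nonempty and nested. They share no fine variable, since a shared variable would, by nesting, belong to strictly more sets.

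Apply the induction hypothesis to the marginals on $V_c$ and the fine variables of $\cF_i$, and let $T_i(Q)$ be the associated polytopes. Gluing along $V_c$ by Lemma~\ref{lem:glue} proves (b). It also shows that $T(Q)=T_1(Q)\cap T_2(Q)$. Stacking the two systems of inequalities proves (c).

For (a), let $\eta=\|P-Q\|_\cF$. By (a) for $\cF_i$, the point $P_{V_c}$ is within $C\eta$ of each $T_i(Q)$. It therefore violates the stacked system by at most $C\eta$. This system is solved by $Q_{V_c}$, so Hoffman's bound gives $\tau\in T(Q)$ within $C\eta$ of $P_{V_c}$. Choose $\tilde Q\ge0$ with the $\cF$-tables of $Q$ and coarse table $\tau$. Applying (b) to $P$ and $\tilde Q$ proves (a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ci}}\label{app:ci}

Cover $[0,1]^m$ by $N^m$ closed cubes of side $1/N$.

\textbf{Step I: a dual representation.} Fix $\psi\in\Psi_f(P)$, and let $Q^\circ$ have the tables of $P$ and satisfy $\E_{Q^\circ}f=\psi$. Let $Q^*$ minimize $\Dev$ over distributions with $\E_Qf=\psi$. The minimum is finite almost surely, because $\Dev(Q^\circ)$ is.

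Put $g_F=\hat P_F/Q^*_F$ on the support of $\hat P_F$, and $g_F=0$ elsewhere. Then $\Dev(Q^*)=\sum_{F,i}\log g_F(X_{F,i})$. By first-order optimality, $Q^*$ maximizes $\sum_Fn_F\E_Qg_F$ over the same set of distributions, and the maximum is $N$. Linear programming duality gives $\rho\in\mathbb R^m$ with
\begin{equation}\label{eq:cert}
\sum_Fn_F\bigl(g_F(x_F)-1\bigr)\le\rho^\top(f(x)-\psi)\qquad\text{for all }x\in\cX.
\end{equation}

\textbf{Step II: coverage.} Now regard $\omega=(\rho,(g_F)_{F\ne F_0})\in\mathbb R^{m+d}$ as a free parameter. The largest function $g_{F_0}$ allowed by \eqref{eq:cert} is
\[
g_{F_0}(y)=1+\frac1{n_{F_0}}\min_{x:\,x_{F_0}=y}\Bigl\{\rho^\top(f(x)-\psi)-\sum_{F\ne F_0}n_F\bigl(g_F(x_F)-1\bigr)\Bigr\},
\]
which is concave in $\omega$. Let $\Omega$ be the nonrandom closed convex set on which all the functions $g_F$, including this one, are nonnegative. Put $W(\omega)=\prod_{F,i}g_F(X_{F,i})$. Step I gives $e^{\Dev(Q^*)}\le\sup_\Omega W$. For fixed $\omega\in\Omega$, integrating \eqref{eq:cert} against $Q^\circ$ gives
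\[
\E W(\omega)=\prod_F(\E_Pg_F)^{n_F}\le\exp\Bigl(\sum_Fn_F(\E_Pg_F-1)\Bigr)\le1.
\]

Let $\Omega'\subseteq\Omega$ be nonempty, compact and convex, and let $\mu$ be the uniform distribution on it within its affine hull. Put $s=1/(N+1)$. For any $\omega^*\in\Omega'$, the set $(1-s)\omega^*+s\Omega'$ has $\mu$-measure at least $s^{d+m}$. On this set, concavity and nonnegativity give $W\ge(1-s)^NW(\omega^*)\ge W(\omega^*)/e$. Hence
\[
\sup_{\Omega'}W\le e(N+1)^{d+m}\int W\,d\mu.
\]
Apply Markov's inequality and let $\Omega'$ increase to $\Omega$. We obtain
\[
\Pr\bigl(\Dev(Q^*)>t\bigr)\le e(N+1)^{d+m}e^{-t}\le\beta N^{-m}.
\]
Choose one point of $\Psi_f(P)$ in each cube that meets it. A union bound over these points proves (i).

\textbf{Step III: size.} Fix a cube disjoint from $\Psi_f^t(P)$. Let $\mathcal Q$ be the compact convex set of distributions with $\E_Qf$ in this cube, and suppose it is nonempty. Since $2\sqrt{pq}=\inf_{g>0}(qg+p/g)$,
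\[
-2\sum_Fn_FH^2(P_F,Q_F)=\inf_{g_F>0}\ \sum_Fn_F\bigl\{(\E_Qg_F-1)+(\E_P[1/g_F]-1)\bigr\}.
\]
The maximum of the left side over $\mathcal Q$ is less than $-2t$. The sum on the right is affine in $Q$ and convex in $(g_F)$. By the minimax theorem, one nonrandom choice of positive functions $g_F$ makes it less than $-2t$ for all $Q\in\mathcal Q$.

Put $u=\sum_Fn_F(\E_P[1/g_F]-1)$ and $\Gamma=u+\sum_{F,i}\log g_F(X_{F,i})$. As in Step II, $\E e^{-\Gamma}\le1$. The inequality $\operatorname{KL}(p\,\|\,q)\ge\E_p\log g-(\E_qg-1)$ gives
\[
\Dev(Q)>\Gamma+2t\qquad\text{for all }Q\in\mathcal Q.
\]
The probability that some $Q\in\mathcal Q$ has $\Dev(Q)\le t$ is therefore at most $\Pr(\Gamma<-t)\le e^{-t}\le\beta N^{-m}$. A union bound over the cubes proves (ii).

\textbf{Step IV: comparison with other procedures.} A point of $\Psi_f^t(P)$ equals $\E_Qf$ for some $Q$ with $\sum_Fn_FH^2(P_F,Q_F)\le t$. The laws of the smaller sample under $P$ and $Q$ have $H^2\le\gamma$, and hence total variation distance at most $\sqrt{2\gamma}$. Coverage under $Q$ gives (iii).\qed

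\subsection{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

Let $\chi(x)\in\{0,1\}^d$ indicate the cells occupied by $x$ in the tables other than $F_0$. By linear programming duality,
\[
\max\Psi_f(P)=\min_{\lambda\in\mathbb R^d}\Bigl\{\lambda^\top\E_P\chi+\sum_yP_{F_0}(y)\max_{x:\,x_{F_0}=y}\bigl(f(x)-\lambda^\top\chi(x)\bigr)\Bigr\}.
\]
Divide $\mathbb R^d$ by the coordinate hyperplanes and the hyperplanes
\[
\lambda^\top(\chi(x)-\chi(x'))=f(x)-f(x'),\qquad x\ne x',\ x_{F_0}=x'_{F_0}.
\]
The objective is affine on each closed cell, and no cell contains a line. So the minimum is attained at a vertex. A vertex solves a nonsingular $d\times d$ system with right side in $[-1,1]^d$. Each row has at most $2J$ nonzero entries, all equal to $\pm1$. Cramer's rule and Hadamard's inequality give $\|\lambda\|_\infty\le d(2J)^{d/2}$.

Using this $\lambda$ in the dual program for $Q$ gives
\[
\max\Psi_f(Q)\le\max\Psi_f(P)+(1+J\|\lambda\|_\infty)\|P-Q\|_\cH.
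\]
Exchange $P$ and $Q$, and replace $f$ by $1-f$, to obtain the first claim.

For the second claim, $J=3$ and $d=4k$. Up to sign, the vectors $\chi(x)-\chi(x')$ are rows of $[\,E\ \ {-E}\,]$, where $E$ is the edge--vertex incidence matrix of the complete bipartite graph on surnames and tracts. This matrix is totally unimodular, and it remains so when coordinate rows are added. Cramer's rule now gives $\|\lambda\|_\infty\le d$.\qed

\subsection{Proof of Lemma~\ref{lem:prior}}\label{app:prior}

For each $K\ge1$ there are two distributions on $[-1,1]$ whose first $K$ moments agree and whose mean absolute values differ by at least $c/K$ \cite{LNS,CL}. For large $\ell$, take $K=\lceil\log\ell\rceil$ and draw the $\theta_j$ independently from one or the other.

Condition on the observed values of $Z$, and let $N_j$ count those equal to $j$. Code the responses in cell $j$ as signs $\varepsilon_i$. Their density relative to uniform signs is the prior mean of $\prod_i(1+a\theta_j\varepsilon_i)$. By Parseval's identity, the squared $L_2$ distance between the two densities is at most $4\sum_{h>K}\binom{N_j}ha^{2h}$. Moreover,
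\[
\E\binom{N_j}ha^{2h}\le\frac{(na^2/\ell)^h}{h!}\le\frac1{h!}.
\]
Summing over cells, the two laws of the data are within $\ell(\sum_{h>K}1/h!)^{1/2}$ in total variation. This tends to zero as $\ell\to\infty$.

Under either prior, $\bar\theta$ has variance at most $1/\ell=o(K^{-2})$. An estimator whose error is always below a small multiple of $1/K$ in expectation would therefore distinguish the priors, by Markov's and Chebyshev's inequalities. This is impossible once $\ell$ exceeds an absolute constant $\ell_0$.

For $\ell\le\ell_0$, compare $\theta\equiv0$ with $\theta\equiv1/(2\sqrt{\ell_0})$. The Kullback--Leibler divergence of the second sample law from the first is at most $na^2/(4\ell_0)\le1/4$. The two-point bound gives the claim.\qed

\subsection{Proof of Corollary~\ref{cor:acyclic}}\label{app:acyclic}

By Theorem~\ref{thm:main}, it suffices to show that a design of fine variables has no crossing exactly when it is acyclic.

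Suppose it is acyclic, and let $F\ni S$, $F'\ni G$ and $D_0\supseteq\{S,G\}$ be datasets. The median of $F,F',D_0$ in the tree contains $S$ and $G$. It lies on the tree path between $F$ and $F'$, so it meets every path of variables from $F$ to $F'$. Thus there is no crossing.

Suppose it is not acyclic, and join two variables when they share a dataset. By \cite{BFMY}, this graph has either a chordless cycle $U$ of length at least four, or a clique contained in no dataset. In the first case, the datasets of $\cH[U]$ are the edges of the cycle, and any two adjacent variables give a crossing. In the second case, let $U$ be a minimal such clique. Then $|U|\ge3$, and $\cH[U]$ consists of all sets $U\setminus\{v\}$. For distinct $S,G\in U$, take $F=U\setminus\{G\}$ and $F'=U\setminus\{S\}$. A dataset $U\setminus\{v\}$ containing both is avoided by the path consisting of $v$ alone. In both cases, the crossing of $\cH[U]$ gives one of $\cH$, as shown in the proof of Proposition~\ref{prop:stable}.\qed

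\end{document}
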